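# A Short Proof of the Error Bound for Robust Cost-Sensitive Recommendation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yang, Zhao, Liu and Gao give an error bound for learning a matrix of bounded nuclear norm from implicit feedback with a capped cost-sensitive loss. We give a short proof of this bound. It holds uniformly over the hypothesis space, and hence in their form for every empirical minimizer. It covers both of their losses, every cap, every confidence level and every class weight $\alpha\ge1$. The proof rests on one observation: raising an entry of the noise cannot lower the same entry of the maximizing matrix. It needs no symmetrization, contraction theorem, nets or quoted random matrix estimate. Their two further bounds, on weighted sum and cost, need corrections. We prove corrected versions for minimizers of their first loss, when the label matrix lies in the hypothesis space, by an argument that bypasses the error bound. Counterexamples justify the corrections.

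## 1 Introduction

A recommender system with implicit feedback sees some of the positive entries of a user-item matrix and no confirmed negative ones. Hsieh, Natarajan and Dhillon [2] analyzed this problem under a nuclear norm constraint. Yang et al. [1] adapted that analysis to CSRR, a method whose loss gives weight $\alpha$ to the positives and is capped to resist outliers. Their central guarantee [1, Lemma 2.4] bounds the gap between expected and empirical error by

$$
C\tau\alpha\,\frac{\sqrt n+\sqrt m+S^{1/4}}{mn}+\alpha\varepsilon\sqrt{\frac{\log(2/\delta)}{mn}}. \tag{1.1}
$$

Here $\tau$ is the nuclear norm radius (written $\epsilon$ in [1]), $\varepsilon$ is the cap, $S$ counts positives and $1-\delta$ is the confidence. Two bounds on cost-sensitive metrics [1, Theorems 3 and 4] are stated as consequences.

The supplement of [1] was not available to us. Our point of comparison is the standard proof of such bounds, which is the one associated with [2] and the simplest we know. After McDiarmid's inequality, it introduces an independent copy of the data and random signs. It then removes the loss by the contraction principle [3], whose proof is an induction over coordinates. Finally it bounds a spectral norm by Latała's theorem [4], or alternatively by a net argument. The cap is what prevents a direct use of norm duality, because it makes the fluctuation nonlinear in the matrix.

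In this work we use the shape of the loss instead. The difference between the losses of the two labels is increasing in the prediction. Therefore each entry of the maximizing matrix moves with the corresponding entry of the noise. One comparison of two maximizers then replaces both symmetrization and contraction, and an average over two balls bounds the spectral norm. This proves (1.1) with $C=5$ and without the $S^{1/4}$ term (Theorem 1). For the cost-sensitive metrics even less is needed: the first loss lies above its chord, which makes the problem linear (Theorem 2).

The ingredients have precedents. The average over balls is the variational argument of Zhivotovskiy [5, Section 2.1], which follows Catoni and Giulini [6]; we use Jensen's inequality in place of entropy duality. Monotonicity of maximizers is the basic principle of comparative statics [7]. Lemma 2.2 is a monotone, non-symmetric relative of the contraction principle, whose usual proof also compares two maximizers. The comparison of a random linear objective with its mean in Theorem 2 follows the pattern of Guédon and Vershynin [8]. Our contribution is the short route that these ideas give to the bounds of [1].

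## 2 Theoretical Analysis

Let $Y\in\{0,1\}^{n\times m}$ have $S$ ones. Each is observed independently with probability $\rho$, which gives a 0-1 matrix $A$ with $\mathbb EA=\rho Y$. Samples of fixed size are treated in Section 2.4. Put

$$
Z=A-\mathbb EA,\qquad d=n+m,\qquad \mathcal X=\{X\in[0,1]^{n\times m}:\|X\|_*\le\tau\}.
$$

We write $e$ for a position $(i,j)$, $J$ for the all-ones matrix and $\|\cdot\|$ for the spectral norm. Scalar functions act entrywise.

As in [1], let $\alpha\ge1$ and $\varepsilon>0$. On $[0,1]$ the two capped losses of [1] share the value $\ell(x,0)=\min(x,\varepsilon)$, and have

$$
\ell^{I}(x,1)=\alpha\min(1-x,\varepsilon),\qquad \ell^{II}(x,1)=\min(\alpha-x,\alpha\varepsilon).
$$

The empirical and expected errors are

$$
\hat R(X)=\frac1{mn}\sum_e\ell(X_e,A_e),\qquad R(X)=\mathbb E\hat R(X).
$$

The expectation is taken with $X$ fixed. For a learned matrix, $R$ is thus its error on a fresh sample.

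We use three textbook facts.

* **Duality.** $\langle Z,X\rangle\le\|Z\|\,\|X\|_*$.
* **Hoeffding's lemma** [9]. A centered variable $\xi$ in an interval of length $c$ satisfies $\mathbb Ee^{s\xi}\le e^{s^2c^2/8}$ for all real $s$.
* **McDiarmid's inequality** [9], in a weakened form. If flipping one entry of $A$ changes $f(A)$ by at most $B$, then for $0<\delta<1$,

$$
\mathbb P\Big(f>\mathbb Ef+B\sqrt{mn\log(1/\delta)}\Big)\le\delta. \tag{2.1}
$$

### 2.1 Two Lemmas

**Lemma 2.1.** *We have $\mathbb E\|Z\|\le\frac52\sqrt d$ and $\mathbb P(\|Z\|>\frac72\sqrt d)\le2^{-d}$.*

*Proof.* Let $x\in\mathbb R^n$ and $y\in\mathbb R^m$ be independent and uniform on the balls of radius 2 about the origin. Fix $Z$, and take unit vectors $u,v$ with $u^\top Zv=\|Z\|$. The event $\{|x-u|\le1,\ |y-v|\le1\}$ has probability $2^{-d}$. Given this event, $x$ and $y$ are independent with means $u$ and $v$. So for $\lambda>0$, Jensen's inequality gives

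$$
2^{-d}e^{\lambda\|Z\|}\le\mathbb E_{x,y}\,e^{\lambda x^\top Zy}.
$$

Average over $Z$. Hoeffding's lemma gives $\mathbb E_Ze^{\lambda x^\top Zy}\le e^{\lambda^2|x|^2|y|^2/8}\le e^{2\lambda^2}$, and so

$$
\mathbb Ee^{\lambda\|Z\|}\le2^de^{2\lambda^2}. \tag{2.2}
$$

The first claim follows from Jensen's inequality with $\lambda=\sqrt d/2$. The second follows from Markov's inequality with $\lambda=\sqrt d$. ∎

**Lemma 2.2.** *If $\phi:[0,1]\to\mathbb R$ is nondecreasing and $\beta$-Lipschitz, then*

$$
\mathbb E\max_{X\in\mathcal X}\langle Z,\phi(X)\rangle\le\beta\tau\,\mathbb E\|Z\|.
$$

*The same holds with $-Z$ in place of $Z$.*

*Proof.* We may assume that $\phi$ is strictly increasing, by adding $\eta x$ and letting $\eta\downarrow0$. For every matrix $z$, fix a maximizer $X(z)\in\mathcal X$ of $\langle z,\phi(X)\rangle$. Fix a position $e$, and let $Z^0$ be $Z$ with that entry set to zero. Write $X=X(Z)$ and $X^0=X(Z^0)$. By optimality,

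$$
Z_e\big(\phi(X_e)-\phi(X^0_e)\big)=\langle Z,\phi(X)-\phi(X^0)\rangle+\langle Z^0,\phi(X^0)-\phi(X)\rangle\ge0.
$$

Hence $Z_e(X_e-X_e^0)\ge0$. The function $\psi(x)=\beta x-\phi(x)$ is nondecreasing, so

$$
Z_e\psi(X_e)\ge Z_e\psi(X^0_e).
$$

The right side has mean zero, because $X^0$ is independent of $Z_e$. Summing over $e$ gives

$$
\mathbb E\langle Z,\phi(X)\rangle\le\beta\,\mathbb E\langle Z,X\rangle\le\beta\tau\,\mathbb E\|Z\|.
$$

We used only that the entries are independent and centered, which is also true of $-Z$. ∎

### 2.2 The Error Bound

**Theorem 1.** *For either loss and every $0<\delta<1$, with probability at least $1-\delta$,*

$$
\max_{X\in\mathcal X}|R(X)-\hat R(X)|\le\Delta:=5\tau\alpha\frac{\sqrt{n+m}}{mn}+\alpha\varepsilon\sqrt{\frac{\log(2/\delta)}{mn}}.
$$

*In particular, on this event every minimizer $\hat X$ of $\hat R$ over $\mathcal X$ satisfies $R(\hat X)-\min_{\mathcal X}\hat R\le\Delta$.*

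*Proof.* The function $\phi(x)=\ell(x,0)-\ell(x,1)$ is nondecreasing and $2\alpha$-Lipschitz, and $|\phi|\le\alpha\varepsilon$. Since $\ell(x,a)=\ell(x,0)-a\phi(x)$ for $a\in\{0,1\}$,

$$
mn\big(R(X)-\hat R(X)\big)=\langle Z,\phi(X)\rangle.
$$

Let $F_\pm=\max_{X\in\mathcal X}\langle\pm Z,\phi(X)\rangle$. Lemmas 2.1 and 2.2 give $\mathbb EF_\pm\le5\tau\alpha\sqrt d$. Flipping one entry of $A$ changes $F_\pm$ by at most $\alpha\varepsilon$. Apply (2.1) to $F_+$ and to $F_-$, each with $\delta/2$. ∎

**Remark:** Since $\Delta$ is at most (1.1) with $C=5$, this proves Lemma 2.4 of [1]. That lemma does not specify its matrix $X$, and it cannot hold for every $X$ (Section 3). Theorem 1 gives it for every minimizer. For any other $X\in\mathcal X$, including any iterate of CSRR that lies in $\mathcal X$, it gives the same bound plus the optimization error $\hat R(X)-\min_{\mathcal X}\hat R$.

### 2.3 Cost-Sensitive Metrics

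Fix a threshold $0<q<1$. Put $\kappa=\min(q,1-q)$ and $\gamma=\kappa^{-2}$, the largest value of $\gamma$ allowed in [1]. Let $M_p$ count the positions with $A_e=1$ and $X_e\le q$, and let $M_n$ count those with $A_e=0$ and $X_e>q$. Define

$$
L(X)=\alpha M_p+M_n,\qquad \bar L(X)=\mathbb EL(X).
$$

**Theorem 2.** *Use the loss $\ell^I$, and assume $\|Y\|_*\le\tau$ as in [1, Section 2]. For $0<\delta<1$, with probability at least $1-\delta$, every minimizer $\hat X$ of $\hat R$ over $\mathcal X$ satisfies*

$$
\bar L(\hat X)-\min_{\mathcal X}\bar L\le\Gamma:=\gamma\alpha\Big(7\tau\sqrt{n+m}+\sqrt{mn\log(1/\delta)}\Big).
$$

*If $\delta\ge2^{-(n+m)}$, the second term of $\Gamma$ may be deleted.*

*Proof.* Let $W=(1+\alpha)\rho Y-J$, and let $X^*$ be the indicator of the positive entries of $W$. Then $X^*$ is $Y$ or $0$, so $X^*\in\mathcal X$. We have $\bar L(X)=\alpha\rho S-\sum_eW_eI_{(X_e>q)}$. Thus $X^*$ minimizes $\bar L$, and for $X\in\mathcal X$,

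$$
\bar L(X)-\bar L(X^*)=\sum_e|W_e|\,\big|X^*_e-I_{(X_e>q)}\big|\le\frac1\kappa\sum_e|W_e|\,|X_e^*-X_e|=\frac1\kappa\langle W,X^*-X\rangle.
$$

Put $c=\min(\varepsilon,1)$. On $[0,1]$ we have $\min(t,\varepsilon)\ge ct$, with equality at $0$ and $1$. Therefore

$$
mn\,\hat R(X)\ge c\Big(\alpha\sum_eA_e-\langle W+(1+\alpha)Z,\,X\rangle\Big),
$$

with equality for the binary matrix $X^*$. So $\hat R(\hat X)\le\hat R(X^*)$ implies $\langle W+(1+\alpha)Z,\hat X-X^*\rangle\ge0$. Since $(1+\alpha)/\kappa\le\gamma\alpha$, we obtain

$$
\bar L(\hat X)-\bar L(X^*)\le\gamma\alpha G,\qquad G=\max_{X\in\mathcal X}\langle Z,X-X^*\rangle.
$$

Now $\mathbb EG\le\tau\,\mathbb E\|Z\|$, and one flip changes $G$ by at most 1. Lemma 2.1 and (2.1) give the first claim. The second follows from $G\le2\tau\|Z\|$ and the tail bound in Lemma 2.1. ∎

The two metrics of [1] are

$$
cost=c_pM_p+c_nM_n,\qquad sum=1-\mu_p\frac{M_p}{T_p}-\mu_n\frac{M_n}{T_n}.
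$$

We take $T_p=\rho S$ and $T_n=mn-\rho S$, assumed positive. These are the expected class sizes, and they are the exact sizes for a sample of fixed size. If $\alpha=c_p/c_n$, then $cost=c_nL$. If $\alpha=\mu_pT_n/(\mu_nT_p)$, then $sum=1-\mu_nL/T_n$. For these respective choices, Theorem 2 reads

$$
\mathbb E[cost(\hat X)]-\min_{X\in\mathcal X}\mathbb E[cost(X)]\le c_n\Gamma,
$$

$$
\mathbb E[sum(\hat X)]\ge1-\frac{\mu_n}{T_n}\min_{\mathcal X}\bar L-\frac{\mu_n}{T_n}\Gamma,
$$

where the expectations are over a fresh sample.

**Remark:** These are corrected forms of Theorems 4 and 3 of [1], and not the printed statements. They concern minimizers of the first loss, they compare with the minimum *expected* cost, and they restore a missing factor $mn$. With these changes, the printed error term is recovered whenever $\delta\ge2^{-(n+m)}$ or $\varepsilon\ge1$. Section 3 shows that each restriction is needed for the cost bound.

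### 2.4 Samples of Fixed Size

The sampling in [1] can also be read as a uniform choice of a set $\Omega$ of exactly $k=\rho S$ positives. The results above do not depend on this subsection.

**Lemma 2.3.** *For this sampling, Theorems 1 and 2 hold with the constants 5 and 7 doubled.*

*Proof.* Assume $0<k<S$, since otherwise $Z=0$. Order the positives at random, and let $\Omega$ be the first $k$. Let $A'$ indicate the first $K$, where $K$ is an independent $\mathrm{Binomial}(S,\rho)$ variable. Then $A'$ is an independent-entry sample as before. Put $Z'=A'-\rho Y$. Since $K-k$ is a centered integer variable,

$$
b:=\mathbb E(K-k)_+=\mathbb E(k-K)_+\le\tfrac12\operatorname{Var}K=\tfrac12S\rho(1-\rho).
$$

Given $\Omega$, a position in $\Omega$ is absent from $A'$ with probability $b/k$. A positive outside $\Omega$ is present with probability $b/(S-k)$. Hence

$$
\mathbb E[Z'\mid\Omega]=\theta Z,\qquad \theta=1-\frac b{S\rho(1-\rho)}\ge\frac12.
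$$

By Jensen's inequality, $\mathbb Ef(\theta Z)\le\mathbb Ef(Z')$ for every convex $f$. The functions $F_\pm$ and $G$ are convex and positively homogeneous in $Z$, so our bounds on their means at most double. Likewise, (2.2) holds for $Z/2$.

It remains to check (2.1). Take the smaller of $\Omega$ and its complement among the positives, and reveal its $r\le mn/2$ elements in random order. Two choices of the next element are coupled by transposing them, which changes the final set by at most two flips. So each increment of the Doob martingale of $f$ lies, conditionally, in an interval of length $2B$. Hoeffding's lemma and Markov's inequality give

$$
\mathbb P(f>\mathbb Ef+t)\le e^{-t^2/(2rB^2)}\le e^{-t^2/(mnB^2)}. \qquad ∎
$$

## 3 Counterexamples to the Literal Statements

Unless stated otherwise, take independent sampling, the loss $\ell^I$, and

$$
m=n,\quad Y=J,\quad \tau=n,\quad \alpha=\varepsilon=1,\quad q=\tfrac12,\quad \delta=\tfrac14.
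$$

Then (1.1) is $O(n^{-1/2})$. Even after multiplication by $mn$, the printed cost bound allows an excess of only $O(n^{3/2})$.

1. **The matrix cannot be arbitrary.** Let $\rho=1$ and $X=0$, a possible initial iterate. Then $R(X)=1$ and $\bar L(X)=n^2$, while both minima are zero.

2. **The minimum must be an expected cost.** Let $\rho=\frac12$. Every $X$ has $\bar L(X)=n^2/2$. But for small $\eta>0$, the matrix $\frac12J+\eta A$ lies in $\mathcal X$ and has $L=0$.

3. **The factor $mn$ is needed.** Let $n=1$, $\tau=\sqrt m$ and $\rho=\frac34$. Then $\mathcal X$ is the whole cube and $\hat X=A$. The excess in $\bar L$ is half the number of zeros of $A$, about $m/8$, while (1.1) is $O(1)$.

4. **The cost bound fails for the second loss.** Let $\rho=1$, $\alpha=2$ and $\varepsilon=\frac12$. Then $\ell^{II}(\cdot,1)$ is constant, so $0$ is a minimizer. Its excess is $2n^2$.

5. **The cap cannot always multiply the confidence term of the cost bound.** Let $\rho=\frac34$, $\varepsilon=n^{-2}$ and $\delta=5^{-n^2}$, so that (1.1) is still $O(n^{-1/2})$. With probability $4^{-n^2}>\delta$ we have $A=0$. Then $\hat X=0$, with excess $n^2/2$.

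6. **The cost bound needs $Y\in\mathcal X$.** Let $4$ divide $n$, and take $\rho=1$, $\varepsilon=\frac12$ and $\tau=\frac34n$. We have $\ell^I(x,1)\ge\frac12(1-x^2)$, with equality only at $0$ and $1$. Since $\|X\|_F\le\tau$ on $\mathcal X$, it follows that $\hat R\ge\frac7{32}$. A square block of ones of side $\frac34n$ attains this value. So every minimizer is binary with $\frac9{16}n^2$ ones, and has $\bar L=\frac7{16}n^2$. Yet $\frac34J\in\mathcal X$ has $\bar L=0$.

## 4 Conclusion

The error bound of [1] follows, in a uniform two-sided form, from a comparison of two maximizers, an average over two balls and McDiarmid's inequality. For minimizers of the first loss with $Y\in\mathcal X$, the corrected cost-sensitive bounds follow from a chord inequality and the same spectral estimate. We make no claim that the nonconvex CSRR iteration reaches a minimizer.
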